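\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Generating spaces of a convex set\\ with uniformly finite cotype are superreflexive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a convex constraint set $C$ has empty interior, one can work instead in a generating space $X_u$, whose unit ball is $(C-u)\cap(u-C)$. For large classes of sets, Cheng and Mao identified these spaces with $\ell_\infty$, $L_\infty$ or their subspaces. We study how far $\ell_\infty$ can be avoided. Let $C$ be a closed convex set containing no line. We prove that if its generating spaces have cotype $q<\infty$ with a common constant, then each of them has an equivalent $r$-uniformly convex norm for every $r>q$. The dual statement holds for type and smoothness. Thus either the generating spaces contain the spaces $\ell_\infty^n$ almost isometrically, or all of them are superreflexive. We also characterize, by a doubling condition on an equivalent norm, the Banach spaces $E$ for which $\ell_2(E)$ is isomorphic to a member of such a family of cotype $q$. As an application, for $1\le p<\infty$, the nonzero generating spaces of a nontrivial convex set can all be uniformly isomorphic to $L_p[0,1]$ if and only if $p>1$.
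\end{abstract}

\section{Introduction}

Slater's condition and the usual rules of subdifferential calculus ask for interior points, which many convex sets in infinite dimensional spaces do not have. A common remedy is to use nonsupport points (see, for instance, \cite{BL}). Cheng and Mao \cite{CM} proposed to change the space as well. To a point $u$ of a closed convex set $C$ they attach the \emph{generating space} $X_u$, whose unit ball is $(C-u)\cap(u-C)$, so that $u$ becomes an interior point. Lagrange multipliers are then found in $X_u^*$.

The spaces they obtain are large. If $C$ is bounded and separable, then $X_u$ embeds isometrically in $\ell_\infty$ \cite[Section 3]{CM}. If $C$ is the positive cone of an unconditional basis, then their congruence theorem says that $X_u$ is isometric to $\ell_\infty$ at every nonsupport point \cite[Section 5]{CM}. The positive cone of $L_p$ gives $L_\infty$ \cite[Section 6]{CM}. Since the duals of these spaces are hard to work with, one is led to the following questions.

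\begin{problem}\label{prob}
Let $C$ be a closed convex set containing no line.

I. If the generating spaces of $C$ do not contain the spaces $\ell_\infty^n$ uniformly, which spaces can they be?

II. Can a congruence theorem hold, up to uniform isomorphism, with $L_p$ ($1\le p<\infty$) in place of $\ell_\infty$?
\end{problem}

By the Maurey--Pisier theorem \cite{MP}, the hypothesis in I means that the generating spaces have some cotype $q<\infty$ with a common constant. For a single space, cotype does not give uniform convexity. The space $L_1$ has cotype 2, and James \cite{Ja} constructed a nonreflexive space of type 2. Pisier \cite{P75} showed that an equivalent $q$-uniformly convex norm corresponds to the stronger property of \emph{martingale} cotype $q$. Our main result is that this gap disappears, up to an arbitrarily small loss in the exponent, for the family of all generating spaces of a convex set.

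The closest geometric precedent that we know is finite dimensional. There the sets $C\cap(2u-C)$ are the Macbeath regions \cite{Ma}, and their norms are equivalent to the tangent norms of the Hilbert metric. Benoist \cite{Be} proved that this metric is Gromov hyperbolic exactly when the boundary is quasisymmetrically convex, which forces convexity of power type. Our hypothesis concerns only the isomorphic type of the tangent norms. It allows flat faces and corners, and our estimates do not depend on the dimension.

Sections 2--6 deal with part I of Problem \ref{prob}, and Section 7 treats lattices and answers part II. For closed convex sets $C$ containing no line, we prove that

\emph{(1) if the generating spaces of $C$ have cotype $q<\infty$ with a common constant, then each has an equivalent $r$-uniformly convex norm for every $r>q$ (Theorem \ref{main}); hence either they contain all $\ell_\infty^n$ almost isometrically, or they are all superreflexive (Corollary \ref{dich});}

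\emph{(2) if they have type $p>1$ with a common constant, then each has an equivalent $r$-uniformly smooth norm for every $1<r<p$ (Theorem \ref{type});}

\emph{(3) for a Banach space $E$, the space $\ell_2(E)$ is isomorphic to a generating space of a set as in (1) if and only if $E$ has an equivalent $q$-doubling norm, and such a norm is $q$-uniformly convex (Theorem \ref{char});}

\emph{(4) a separable Banach lattice is isomorphic to a generating space of a set as in (1), for some $q$, if and only if it is superreflexive (Theorem \ref{latt});}

\emph{(5) the answer to II, for the nonzero generating spaces, is yes if $1<p<\infty$ and no if $p=1$ (Theorem \ref{Lp}).}

If $C$ has nonsupport points, the hypotheses in (1) and (2) need only be checked there. The unit ball of $L_q$ shows that (1) fails for $r<q$. We leave open the endpoint $r=q$, and the exact answer to I, for general spaces $E$ which contain no copy of $\ell_2(E)$. In particular, we do not claim that every superreflexive space occurs in I.

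All spaces are real, except in Lemma \ref{theta}. We write $B_E$ for the closed unit ball of a normed space $E$, and call $E$ superreflexive if its completion is. The letters $\eps,\eps_j$ denote independent random signs. Probability spaces are finite and are enlarged when necessary, and $Y^{(1)},Y^{(2)},\dots$ are independent copies of a random vector $Y$.

\section{Preliminaries}

This section collects definitions, three known theorems and two elementary lemmas. From now on, $C$ is a nonempty closed convex subset of a normed space $X$ and contains no line. A point of $C$ is a \emph{nonsupport point} if no nonzero functional in $X^*$ attains its maximum over $C$ there. The set of such points is $C_N$.

\begin{definition}
i) For $u\in C$, let $B_u=(C-u)\cap(u-C)$. The generating space $X_u$ is the span of $B_u$, normed by the Minkowski functional $\|\cdot\|_u$ of $B_u$.

ii) Let $1<p\le2\le q<\infty$. The cotype constant $c_q(E)$ and the type constant $t_p(E)$ of a seminormed space $E$ are the least constants such that, for all finite sequences $(h_j)$,
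\[
\Big(\sum\|h_j\|^q\Big)^{1/q}\le c_q(E)\,\E\Big\|\sum\eps_jh_j\Big\|,\qquad
\E\Big\|\sum\eps_jh_j\Big\|\le t_p(E)\Big(\sum\|h_j\|^p\Big)^{1/p}.
\]
We put $\kappa_q(C)=\sup_{u\in C}c_q(X_u)$ and $\vartheta_p(C)=\sup_{u\in C}t_p(X_u)$.

iii) A norm is $r$-uniformly convex if its modulus of convexity is at least $ct^r$, and $r$-uniformly smooth if its modulus of smoothness is at most $ct^r$, for some $c>0$.
\end{definition}

By Kahane's inequality, the use of first moments in ii) affects only the constants.

\begin{theorem}\label{known}
i) \cite{MP} For a family of normed spaces, either the constants $c_q$ are bounded for some $q<\infty$, or for all $n$ and $\eta>0$ some member contains a $(1+\eta)$-isomorphic copy of $\ell_\infty^n$.

ii) \cite{P75} Let $2\le r<\infty$. Suppose that $\sum_k\E\|M_k-M_{k-1}\|^r\le K\,\E\|M_n\|^r$ for all Walsh--Paley martingales $(M_k)_{k=0}^n$ in $E$. Then $E$ has an equivalent $r$-uniformly convex norm, with constants depending only on $K$ and $r$.

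iii) \cite[Theorem 1.e.16]{LT} If the modulus of convexity of $E$ is at least $ct^q$, then $c_q(E)$ is bounded in terms of $c$ and $q$.
\end{theorem}

Assertion i) is usually stated for one space. For a family, apply it to the $\ell_2$-sum. If the sum has no finite cotype, then its best constant in $\sum_{j\le n}\|h_j\|^2\le a\,\E\|\sum_{j\le n}\eps_jh_j\|^2$ is $a=n$. This constant is the supremum of those of the members. Nearly extremal vectors in a member span a nearly isometric copy of $\ell_\infty^n$.

\begin{lemma}\label{red}
i) Let $u,e\in C$ and $u_t=(1-t)u+te$, $0<t<1$. Then $X_u\subset X_{u_t}$, and $\|h\|_{u_t}\to\|h\|_u$ as $t\to0$ for all $h\in X_u$. If $e\in C_N$, then $u_t\in C_N$. Hence, if $C_N\ne\emptyset$, the suprema defining $\kappa_q(C)$ and $\vartheta_p(C)$ may be taken over $C_N$.

ii) For $u\in C$ we have $\kappa_q(B_u)\le2\kappa_q(C)$ and $\vartheta_p(B_u)\le2\vartheta_p(C)$.
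\end{lemma}

\begin{proof}
i) Since $(1-t)B_u\subset B_{u_t}$, we have $\|h\|_{u_t}\le\|h\|_u/(1-t)$. If $\|h\|_{u_t}\le a$ along a sequence $t\to0$, then $u\pm h/a\in C$ because $C$ is closed. Finally, a functional attaining its maximum over $C$ at $u_t$ attains it at $e$.

ii) The generating norm of $B_u$ at $y\in B_u$ is $\max\{\|\cdot\|_{u+y},\|\cdot\|_{u-y}\}$.
\end{proof}

For a function $\varphi$ on a normed space, write
\[
\Delta_\varphi(z;h)=\tfrac12\big(\varphi(z+h)+\varphi(z-h)\big)-\varphi(z).
\]

\begin{lemma}\label{sec}
Let $\varphi=\|\cdot\|^a$ with $a\ge1$, and let $\ell\in\partial\varphi(z)$ and $\tau>0$. Let $\|\cdot\|_z$ be the generating norm at $z$ of the ball $\{\varphi\le\varphi(z)+\tau\}$, and let $s$ be the Minkowski functional of $\{h:\Delta_\varphi(z;h)\le\tau\}$. Then $s(h)\le\max\{1,\Delta_\varphi(z;h)/\tau\}$, and
\begin{equation}\label{eqsec}
\max\{s(h),|\ell(h)|/\tau\}\le\|h\|_z\le2s(h)+|\ell(h)|/\tau .
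\end{equation}
\end{lemma}

\begin{proof}
The function $\Delta_\varphi(z;\cdot)$ is even, convex and zero at the origin. This gives the first assertion, and also $\Delta_\varphi(z;h)\le\tau s(h)$ when $s(h)\le1$. If $\|h\|_z\le1$, then $\pm\ell(h)\le\varphi(z\pm h)-\varphi(z)\le\tau$, which gives the left inequality. The right one follows from $\varphi(z\pm h)-\varphi(z)\le2\Delta_\varphi(z;h)\pm\ell(h)$.
\end{proof}

\section{A thinning inequality}

In this section we show that a random sum may be replaced by a sparser sum with larger terms, at almost no cost in norm. Let $E\ne\{0\}$ be a normed space with $\kappa_q(B_E)\le\kappa<\infty$. Since $E$ is the generating space of $B_E$ at $0$, we have $1\le c_q(E)\le\kappa$. For $m\in\mathbb N$, put
\[
\lambda_m=\frac{m^{1/q}}{40\kappa}.
\]
Once $m$ is fixed, $b,b_1,b_2,\dots$ denote $\{0,1\}$-valued variables of mean $1/m$, independent of each other and of everything else. For $h_1,\dots,h_N\in E$, let
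\[
\sigma(h_1,\dots,h_N)=\sup_{f\in B_{E^*}}\Big(\sum f(h_j)^2\Big)^{1/2}=\sup_{\sum a_j^2\le1}\Big\|\sum a_jh_j\Big\|.
\]

\begin{lemma}\label{cots}
For $\varphi=\|\cdot\|$ and all $z\in E$, $\tau>0$, the functional $s$ of Lemma \ref{sec} satisfies $c_q(E,s)\le10\kappa$.
\end{lemma}

\begin{proof}
The space $(E,\|\cdot\|_z)$ is isometric to a generating space of $B_E$. So $c_q(\ker\ell,s)\le2\kappa$ by \eqref{eqsec}. If $\ker\ell$ is $s$-dense, we are done. Otherwise there is a projection $P$ onto $\ker\ell$ such that $I-P$ has rank one and $s$-norm at most 2. Khintchine's inequality gives $c_q(\R)\le\sqrt3$. Hence $c_q(E,s)\le3\cdot2\kappa+2\sqrt3\le10\kappa$.
\end{proof}

\begin{lemma}[Thinning]\label{thin}
For all $z,h_1,\dots,h_N\in E$ and $m\in\mathbb N$,
\[
\E\Big\|z+\lambda_m\sum b_j\eps_jh_j\Big\|\le\E\Big\|z+\sum\eps_jh_j\Big\|+3\lambda_m\,\sigma(h_1,\dots,h_N).
\]
\end{lemma}

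\begin{proof}
Write $\Delta=\Delta_{\|\cdot\|}(z;\cdot)$, $V=\sum\eps_jh_j$ and $V'=\lambda_m\sum b_j\eps_jh_j$. Both vectors are symmetric, so we must compare $\E\Delta(V')$ with $\E\Delta(V)$. Fix $\tau>\E\Delta(V)$, and let $s$ be as in Lemma \ref{sec}. Then $\E s(V)\le2$.

Assign each index $j$ independently and uniformly to one of $m$ classes, and let $V_i$ be the part of $V$ in the $i$-th class. Each $\lambda_mV_i$ has the law of $V'$. For each fixed choice of signs, $\sum\pm V_i$ has the law of $V$. By H\"older's inequality and Lemma \ref{cots},
\[
\sum_{i=1}^m\E s(V_i)\le m^{1-1/q}\cdot10\kappa\,\E s(V)\le20\kappa\,m^{1-1/q}.
\]
Thus $\E s(V')\le1/2$, and so $\PP(\Delta(V')\le\tau)\ge1/2$.

Now $\Delta(V')=g(\xi)$, where the $\xi_j=b_j\eps_j\in[-1,1]$ are independent, and $g$ is convex and $\lambda_m\sigma$-Lipschitz on $\ell_2^N$. We apply the convex Poincar\'e inequality \cite[Chapter 3]{BLM}. Namely, if $\xi^j$ is $\xi$ with its $j$-th coordinate resampled, then the Efron--Stein inequality and the subgradient inequality at $\xi$ give
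\[
{\rm Var}\,g(\xi)\le\sum_j\E\big(g(\xi)-g(\xi^j)\big)_+^2\le4\lambda_m^2\sigma^2.
\]
On the other hand, ${\rm Var}\,g(\xi)\ge\frac12(\E g(\xi)-\tau)_+^2$. Hence $\E\Delta(V')\le\tau+3\lambda_m\sigma$. Let $\tau$ decrease to $\E\Delta(V)$.
\end{proof}

\section{A renorming theorem}

We keep the assumptions of Section 3. The steps of a martingale start from different points, whereas Lemma \ref{thin} needs many steps from one point. We therefore run $N$ independent copies of the martingale and add them with random signs. For a random vector $Y$ in $E$, let
\[
F(Y)=\E\Big\|\sum_{j=1}^N\eps_jY^{(j)}\Big\|,\qquad \Sigma(Y)=\E\,\sigma(Y^{(1)},\dots,Y^{(N)}).
\]
Both are seminorms which depend only on the law of $Y$. Neither increases when $Y$ is multiplied by an indicator function, and $F$ does not increase under conditional expectations. The cotype inequality gives
\begin{equation}\label{Fb}
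\kappa^{-1}N^{1/q}\,\E\|Y\|\le F(Y)\le N\,\E\|Y\|.
\end{equation}
Moreover, if $k\in\mathbb N$ and $\PP(Y=y)\le k\,\PP(Y'=y)$ for all $y\ne0$, then
\begin{equation}\label{dom}
F(Y)\le kF(Y'),\qquad\Sigma(Y)\le k\Sigma(Y').
\end{equation}
Indeed, split $Y$ along an independent partition into $k$ equally likely events. Each piece has the law of $1_AY'$ for a suitable event $A$.

Below, $d_k=M_k-M_{k-1}$, and the initial $\sigma$-algebra of a martingale need not be trivial.

\begin{lemma}\label{block}
Let $(M_k)_{k=0}^m$ be a martingale in $E$ with $M_0=0$. Let $I$ be independent of it and uniform on $\{1,\dots,m\}$. Then
\[
F(d_I)\le12\lambda_m^{-1}F(M_m)+18m^2\,\Sigma(d_I).
\]
\end{lemma}

\begin{proof}
Put $\lambda=\lambda_m$ and $\mu=(1+\lambda)/2$. We first show that
\begin{equation}\label{step}
\E(W\mid Y)=0\quad\Longrightarrow\quad F(Y+\mu bW)\le F(Y+W)+3\lambda\Sigma(W).
\end{equation}
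We use a splitting familiar from decoupling (cf.\ \cite{MS}). Let $W'$ be a conditionally independent copy of $W$ given $Y$, and put $U=Y+(W+W')/2$ and $H=(W-W')/2$. The pairs $(U,H)$ and $(U,-H)$ have the same law. Condition on the copies of $(U,H)$ and on the signs in the definition of $F$, and apply Lemma \ref{thin} with fresh signs. This gives
\[
F(U+\lambda bH)\le F(U+H)+3\lambda\Sigma(H).
\]
Here $U+H=Y+W$ and $\Sigma(H)\le\Sigma(W)$. The conditional expectation of $U+\lambda bH$ given $(Y,b,bW)$ is $Y+\mu bW$. This proves \eqref{step}.

Let $T$ be the largest $k\le m$ with $b_k=1$, and $T=0$ if there is none. Put $M_{-1}=d_0=0$, and define
\[
R_k=M_k\ \text{ on }\{T\le k\},\qquad R_k=M_{T-1}+\mu d_T\ \text{ on }\{T>k\}.
\]
For $1\le k\le m$, let $W=1_{\{T\le k\}}d_k$ and $Y=R_k-W$. The pair $(Y,W)$ is independent of $b_k$. Since $Y=M_{k-1}$ on $\{T\le k\}$, we have $\E(W\mid Y)=0$. Also $R_{k-1}=Y+\mu b_kW$. So \eqref{step} yields $F(R_{k-1})\le F(R_k)+3\lambda\Sigma(d_k)$. Summing over $k$,
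\[
F(M_{T-1}+\mu d_T)\le F(M_m)+3\lambda\sum_{k=1}^m\Sigma(d_k).
\]
The vector $M_{T-1}$ is a conditional expectation of $M_m$, and $\Sigma(d_k)\le m\Sigma(d_I)$ by \eqref{dom}. Hence $\mu F(d_T)\le2F(M_m)+3\lambda m^2\Sigma(d_I)$. Finally, $\PP(T=k)=m^{-1}(1-1/m)^{m-k}\ge1/(3m)$ for $k\ge1$, so $F(d_I)\le3F(d_T)$. Since $\mu\ge\lambda/2$, the lemma follows.
\end{proof}

Let $\beta(n)$ be the supremum of $\sum_{k=1}^n\E\|d_k\|$ over all martingales $(M_k)_{k=0}^n$ with values in $B_E$. It is nondecreasing in $n$, and $1\le\beta(n)\le2n$.

\begin{lemma}\label{tail}
Let $r\ge2$, and suppose that $\beta(n)\le\Gamma n^{1-1/r}$ for $1\le n\le n_0$. Then every martingale in $B_E$ with at most $n_0$ steps satisfies
\begin{equation}\label{weak}
\sum_k\PP(\|d_k\|>t)\le(8\Gamma/t)^r,\qquad t>0.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $t\le2$. Let $S_0=0$, and let $S_i$ be the first $k>S_{i-1}$ with $\|M_k-M_{S_{i-1}}\|>t/2$. Let $Q$ be the number of $i\ge1$ for which $S_i$ exists. Every $k$ with $\|d_k\|>t$ is one of the $S_i$, so it suffices to bound $\E Q$.

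Put $n=\lceil(4\Gamma/t)^r\rceil$. If $n\le n_0$, then sampling the martingale at the times $S_i$, or at the final time when $S_i$ does not exist, gives $\frac{nt}2\PP(Q\ge n)\le\beta(n)$. Hence $\PP(Q\ge n)\le1/2$. This is trivial if $n>n_0$. The same bound holds conditionally after each $S_i$, so $\PP(Q\ge ln)\le2^{-l}$. Since $\Gamma\ge1$, we get $\E Q\le2n\le4(4\Gamma/t)^r\le(8\Gamma/t)^r$.
\end{proof}

We now iterate Lemma \ref{block} over nested blocks, in the spirit of the submultiplicativity argument of \cite{P75}. The cost of passing from $\E\|\cdot\|$ to $F$ is paid only once.

\begin{theorem}\label{main}
Suppose that $\kappa_q(C)<\infty$, where $2\le q<\infty$. Then for every $u\in C$ and $q<r<\infty$, the space $X_u$ has an equivalent $r$-uniformly convex norm. The constants depend only on $q$, $r$ and $\kappa_q(C)$.
\end{theorem}

\begin{proof}
Assume $E=X_u\ne\{0\}$. By Lemma \ref{red} ii), the results above apply with $\kappa=2\kappa_q(C)$. Since $r>q$, we can fix $m\ge2$ with
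\begin{equation}\label{mch}
24\lambda_m^{-1}\le\tfrac12m^{-1/r}.
\end{equation}
For $L\in\mathbb N$, let $\Gamma=\max_{n\le m^L}\beta(n)n^{1/r-1}$. We first bound $\Gamma$ independently of $L$.

Let $0\le J\le L$, and let $(M_k)$ be a martingale in $B_E$ with $m^J$ steps. For $0\le j\le J$, put
\[
D_j=M_{im^{J-j}}-M_{(i-1)m^{J-j}},
\]
where $i$ is independent of the martingale and uniform on $\{1,\dots,m^j\}$. Choose a block of level $j-1$ at random, include this choice in the initial $\sigma$-algebra, and apply Lemma \ref{block} to its $m$ sub-blocks. We obtain
\begin{equation}\label{rec}
F(D_j)\le12\lambda_m^{-1}F(D_{j-1})+18m^2\Sigma(D_j),\qquad1\le j\le J.
\end{equation}

Next we estimate $\Sigma(D_j)$. Orthogonality gives $\E f(D_j)^2\le m^{-j}$ for $f\in B_{E^*}$. Put $t_j=8\Gamma(N/m^j)^{1/r}$. By Lemma \ref{tail}, $N\,\PP(\|D_j\|>t)\le(t_j/t)^r$ for all $t>0$. Let $Y=D_j1_{\{\|D_j\|\le t_j\}}$. Then
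\[
\Sigma(D_j-Y)\le N\,\E\|D_j-Y\|\le\frac r{r-1}\,t_j\le2t_j.
\]
The function $x\mapsto x^2$ is $2t_j$-Lipschitz on $[-t_j,t_j]$. So symmetrization and the contraction principle \cite[Theorem 4.12]{LeT} give
\[
\Sigma(Y)^2\le Nm^{-j}+2\,\E\sup_{f\in B_{E^*}}\Big|\sum_{l=1}^N\eps_lf(Y^{(l)})^2\Big|\le Nm^{-j}+8t_jF(Y).
\]
Therefore
\[
\Sigma(D_j)\le(Nm^{-j})^{1/2}+\big(8t_jF(D_j)\big)^{1/2}+2t_j.
\]
Insert this in \eqref{rec}, and use $18m^2(8t_jF(D_j))^{1/2}\le\frac12F(D_j)+4(18m^2)^2t_j$. By \eqref{mch}, the numbers $a_j=m^{j/r}F(D_j)$ satisfy
\[
a_j\le\tfrac12a_{j-1}+K(N^{1/2}+\Gamma N^{1/r}),\qquad a_0\le2N,
\]
where $K$ depends only on $m$. Hence $a_J\le2N+2K(N^{1/2}+\Gamma N^{1/r})$.

By \eqref{Fb},
\[
m^{J(1/r-1)}\sum_k\E\|d_k\|=m^{J/r}\,\E\|D_J\|\le\kappa N^{-1/q}a_J.
\]
Every $n\le m^L$ satisfies $n\le m^J\le mn$ for some $J\le L$. Consequently,
\[
\Gamma\le m\kappa N^{-1/q}(2N+2KN^{1/2})+2m\kappa KN^{1/r-1/q}\,\Gamma .
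\]
Choose $N$ so large that $2m\kappa KN^{1/r-1/q}\le1/2$. Since $\Gamma$ is finite, it is then bounded in terms of $q,r,\kappa$ alone. Thus \eqref{weak} holds, with one constant, for martingales in $B_E$ of any length.

Apply this with $(q+r)/2$ in place of $r$, and integrate over $0<t\le2$. We obtain $K_1=K_1(q,r,\kappa)$ such that
\begin{equation}\label{bdd}
\sum_k\E\|d_k\|^r\le K_1\quad\text{for all martingales in }B_E.
\end{equation}

It remains to remove the boundedness, by a standard stopping argument. Let $(M_k)_{k=0}^n$ be a Walsh--Paley martingale in $E$. The sequence $\rho_k=\max_{1\le i\le k}(\|M_{i-1}\|+\|d_i\|)$ is predictable and nondecreasing, and $\rho_n\le3\max_k\|M_k\|$. Fix $l\in\mathbb Z$. The steps with $2^{l-1}<\rho_k\le2^l$ are consecutive and lie between two stopping times, and along them the martingale stays in $2^lB_E$. Applying \eqref{bdd} conditionally at the first of these times, we see that they contribute at most $K_12^{lr}\PP(\rho_n>2^{l-1})$ to $\sum_k\E\|d_k\|^r$. Summation over $l$ and Doob's inequality give
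\[
\sum_k\E\|d_k\|^r\le2^{r+1}K_1\,\E\rho_n^r\le K_2\,\E\|M_n\|^r,
\]
with $K_2=K_2(q,r,\kappa)$. Theorem \ref{known} ii) completes the proof.
\end{proof}

\begin{corollary}\label{dich}
Exactly one of the following holds.

i) For all $n$ and $\eta>0$, some $X_u$ contains a $(1+\eta)$-isomorphic copy of $\ell_\infty^n$. If $C_N\ne\emptyset$, one can take $u\in C_N$.

ii) $\kappa_q(C)<\infty$ for some $q<\infty$, and every $X_u$ is superreflexive.
\end{corollary}

\begin{proof}
Combine Theorem \ref{known} i), Lemma \ref{red} i) and Theorem \ref{main}. The alternatives exclude each other because $c_q(\ell_\infty^n)\ge n^{1/q}$.
\end{proof}

\begin{remark}
If $C$ is a cone with empty interior in a Banach space $X=C-C$, then i) always holds, for a simpler reason. By Baire's theorem, no $X_u$ equals $X$. Starting from $u_0=0$, choose $h_n\in C\setminus X_{u_{n-1}}$ and put $u_n=u_{n-1}+h_n$. Then $u_n-2h_n\notin C$. If $h_n$ is small enough, the relations $u_n-2h_i\notin C$ persist for $i<n$. So $\|h_i\|_{u_n}\ge1/2$, while $\|\sum_{i\le n}\pm h_i\|_{u_n}\le1$. Sets with empty interior which satisfy ii) are given in Section 7.
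\end{remark}

\section{On type versions}

In this section we derive the dual of Theorem \ref{main}. We need to know that a bounded set with $\kappa_q(C)<\infty$ has an approximate center of symmetry.

\begin{lemma}\label{center}
Suppose that $C$ is bounded and $\kappa_q(C)\le\kappa$. Let $n>(4\kappa)^q$ be an integer, and $\delta=4^{-n-1}$. Then $\delta(C-u)\subset B_u$ for some $u\in C$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the set of continuous affine functions $g$ with $g\ge0$ on $C$ and $\sup_Cg=1$. It suffices to find $u\in C$ with $g(u)\ge\delta$ for all $g\in\mathcal A$. Indeed, then $g(u-\delta(v-u))\ge0$ for $v\in C$ and $g\in\mathcal A$, so $u-\delta(v-u)\in C$ by separation.

Suppose that there is no such $u$, and fix $u_0=v_0\in C$. For $i=1,\dots,n$, choose $g_i\in\mathcal A$ with $g_i(u_{i-1})<\delta$, and $v_i\in C$ with $g_i(v_i)\ge3/4$. Put $h_i=4^{-i}(v_i-v_0)$ and $u_i=u_{i-1}+h_i$. By convexity, $\|\sum\pm h_i\|_{u_n}\le1$.

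The point $v_0$ has weight at least $2/3$ in $u_{i-1}$, so $g_i(v_0)\le1/4$. Thus the linear part of $g_i$ is at least $4^{-i}/2$ at $h_i$. On the other hand, $g_i(u_n)\le\delta+\sum_{j\ge i}4^{-j}\le2\cdot4^{-i}$. Since $g_i\ge0$ on $C$, it follows that $\|h_i\|_{u_n}\ge1/4$. Hence $n^{1/q}\le4\kappa$, a contradiction.
\end{proof}

\begin{theorem}\label{type}
Suppose that $\vartheta_p(C)<\infty$, where $1<p\le2$. Then every generating space of $C$ has an equivalent $r$-uniformly smooth norm for every $1<r<p$.
\end{theorem}

\begin{proof}
Let $E$ be a generating space of $C$. Then $\vartheta_p(B_E)<\infty$ by Lemma \ref{red} ii). Hence $\kappa_q(B_E)<\infty$ for some $q$, by Theorem \ref{known} i). Fix $f\in E^*$ with $\|f\|<1$. The generating norm of $B_{E^*}$ at $f$ is
\[
\|g\|_f=\sup_{x\in B_E}\frac{|g(x)|}{1-f(x)}=\sup_{y\in K_f}|g(y)|,\qquad K_f=\{y:\|y\|\le1+f(y)\}.
\]
The bounded sets $B_E$ and $K_f$ are affinely isomorphic to the bases $\{t=1\}$ and $\{t-f(x)=1\}$ of the cone $\{(t,x):\|x\|\le t\}$. Let $w$ lie in a base $\{e=1\}$. The generating space of the base at $w$ is the kernel of $e$ in the generating space of the cone at $w$, and both $e$ and $w$ have norm one there. So each generating space of $K_f$ is 3-isomorphic to a subspace of $\R\oplus_1Z$, where $Z$ is a generating space of $B_E$. Hence $\kappa_q(K_f)$ and $\vartheta_p(K_f)$ are bounded independently of $f$.

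Apply Lemma \ref{center} to $K_f$. Since $0\in K_f$, the resulting ball $B_u$ satisfies $B_u\subset\frac12(K_f-K_f)$ and $K_f\subset2\delta^{-1}B_u$. Thus $(E^*,\|\cdot\|_f)$ is $2\delta^{-1}$-isomorphic to the dual of a generating space of $K_f$. By the duality between type and cotype \cite[Section 1.e]{LT}, it has cotype $p'=p/(p-1)$ with a constant independent of $f$. Lemma \ref{red} i) now gives $\kappa_{p'}(B_{E^*})<\infty$.

By Theorem \ref{main}, $E^*$ has an equivalent $r/(r-1)$-uniformly convex norm. The completion of $E$ is therefore reflexive, and the predual norm is $r$-uniformly smooth.
\end{proof}

\section{A characterization theorem}

In an $\ell_2$-sum the error term of Lemma \ref{thin} becomes negligible, and we obtain an exact answer to part I of Problem \ref{prob}. The condition which appears is a relative of Benoist's quasisymmetric convexity \cite{Be}.

\begin{definition}
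Let $2\le q<\infty$. A norm is \emph{$q$-doubling} if there is $A\ge1$ such that $\varphi=\|\cdot\|^2$ satisfies
\begin{equation}\label{dbl}
\Delta_\varphi(x;\lambda h)\le A\lambda^q\Delta_\varphi(x;h)\quad\text{for all }x,h\text{ and all }\lambda\ge1.
\end{equation}
\end{definition}

\begin{lemma}\label{suff}
If the norm of $E$ is $q$-doubling, then it is $q$-uniformly convex and $\kappa_q(B_E)<\infty$.
\end{lemma}

\begin{proof}
Let $\|u\|<1$, $\tau=1-\|u\|^2$ and $\psi=\Delta_\varphi(u;\cdot)/\tau$. Let $s$ be the norm with unit ball $\{\psi\le1\}$. Since
\[
2\tau\Delta_\psi(y;h)=\Delta_\varphi(u+y;h)+\Delta_\varphi(u-y;h),
\]
the function $\psi$ also satisfies \eqref{dbl}.

Suppose that $s(y\pm h)\le1$ and $h\ne0$, and put $\lambda=3/s(h)$. Then $\psi(y\pm\lambda h)\ge s(y\pm\lambda h)\ge2$ and $\psi(y)\le1$, so $\Delta_\psi(y;\lambda h)\ge1$. Therefore
\[
1-\psi(y)\ge\Delta_\psi(y;h)\ge\frac{s(h)^q}{3^qA}.
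\]
Put $t=s(h)^q/(6^qA^2)$. Since $\psi(2y)\le2^qA$, convexity gives $\psi((1+t)y)\le\psi(y)+2^qAt\le1$. Thus $s(y)\le1-t/2$, and $s$ is $q$-uniformly convex with a constant independent of $u$. By Theorem \ref{known} iii) and \eqref{eqsec}, the constants $c_q(X_u)$, $\|u\|<1$, are bounded.

For $u=0$ we have $s=\|\cdot\|$. So the norm itself is $q$-uniformly convex, and $X_u=\{0\}$ when $\|u\|=1$.
\end{proof}

The separation argument in the next proof is in the tradition of the duality between operator inequalities and classes of Banach spaces; see \cite[Section 4]{P10}.

\begin{theorem}\label{char}
Let $E$ be a Banach space and $2\le q<\infty$. The following are equivalent.

i) $\ell_2(E)$ embeds isomorphically in a generating space of a set $C$ with $\kappa_q(C)<\infty$;

ii) $E$ has an equivalent $q$-doubling norm;

iii) $\ell_2(E)$ has an equivalent norm whose unit ball $B$ satisfies $\kappa_q(B)<\infty$.

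\noindent In this case, $E$ has an equivalent $q$-uniformly convex norm.
\end{theorem}

\begin{proof}
ii) $\Longrightarrow$ iii). Inequality \eqref{dbl} passes to $\ell_2$-sums, and Lemma \ref{suff} applies. That lemma also gives the last assertion.

iii) $\Longrightarrow$ i). Take $C=B$ and $u=0$.

i) $\Longrightarrow$ ii). Assume $E\ne\{0\}$. Intersecting a ball with a subspace does not increase $\kappa_q$. So, by Lemma \ref{red} ii), there is a norm $|\cdot|$ on $\ell_2(E)$ with $\|\cdot\|\le|\cdot|\le D\|\cdot\|$ whose ball has $\kappa_q\le\kappa<\infty$. Define $\lambda_m$ as in Section 3.

All measures below are finitely supported on $E$. Write $w(\alpha)=\int\|x\|^2\,d\alpha$. For a nonzero positive measure $\alpha$, let $Y$ have the law $\alpha/\alpha(E)$, and put
\[
\Phi(\alpha)=\lim_{N,\mathcal U}N^{-1/2}\,\E\big|(Y^{(1)},\dots,Y^{(N)},0,\dots)\big|,
\]
where $\mathcal U$ is a free ultrafilter on $\mathbb N$. By the law of large numbers,
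\begin{equation}\label{lln}
w(\alpha)\le\alpha(E)\,\Phi(\alpha)^2\le D^2w(\alpha).
\end{equation}
Let $(U,H)$ be a random pair in $E$. Apply Lemma \ref{thin} conditionally, with $z=(U^{(1)},\dots,U^{(N)},0,\dots)$ and with $h_j$ equal to $H^{(j)}$ placed in the $j$-th coordinate. Here $\sigma(h_1,\dots,h_N)\le D\max\|H\|$ for all $N$. Hence the error term vanishes in the limit:
\begin{equation}\label{mono}
\Phi\big({\rm law}(U+\lambda_mb\eps H)\big)\le\Phi\big({\rm law}(U+\eps H)\big).
\end{equation}

Consider the pairs $\big({\rm law}(x+\eps h),\,{\rm law}(x+\lambda_mb\eps h)\big)$, with $x,h\in E$ and $m\in\mathbb N$. Let $(\alpha,\gamma)$ be a finite combination of such pairs with positive coefficients. Apply \eqref{mono} to one pair at a time, taking $H=0$ on the remaining mass. This gives
\begin{equation}\label{cat}
\Phi(\rho+\gamma)\le\Phi(\rho+\alpha)\quad\text{for every measure }\rho\ge0.
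\end{equation}
Let $\nu=\alpha-\gamma$, so that $\nu^++\gamma=\nu^-+\alpha$. The measures
\[
\mu_j=(n-j)\nu^++j\nu^-+\gamma,\qquad0\le j\le n,
\]
have the same mass. With $\rho=(n-j-1)\nu^++(j+1)\nu^-$, inequality \eqref{cat} reads $\Phi(\mu_{j+1})\le\Phi(\mu_j)$. So $w(\mu_n)\le D^2w(\mu_0)$ by \eqref{lln}. Dividing by $n$ and letting $n\to\infty$, we find
\[
P(\nu):=D^2w(\nu^+)-w(\nu^-)\ge0.
\]

The functional $P$ is sublinear on signed measures, and we have shown that it is nonnegative on the convex cone $G$ of all such $\nu$. Thus $\pi\mapsto\inf_{\nu\in G}P(\pi+\nu)$ is finite and sublinear. By the Hahn--Banach theorem it dominates a linear functional $\Lambda$. Then $\Lambda\le P$, and $\Lambda\ge0$ on $G$. For $\varphi(x)=\Lambda(\delta_x)$, this means that
\begin{equation}\label{phi}
\|x\|^2\le\varphi(x)\le D^2\|x\|^2,\qquad\Delta_\varphi(x;\lambda_mh)\le m\,\Delta_\varphi(x;h)
\end{equation}
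for all $x,h,m$.

Average $t^{-2}\varphi(tx)$ with an invariant mean on the multiplicative group $\R\setminus\{0\}$. This preserves \eqref{phi}, so we may assume that $\varphi(tx)=t^2\varphi(x)$. By \eqref{phi}, $\Delta_\varphi(x;h)\ge-\varphi(x)/m$ for every $m$. Hence $\varphi$ is midpoint convex, and it is convex because it is locally bounded. Thus $\varphi$ is the square of an equivalent norm. Given $\lambda\ge1$, take $m=\lceil(40\kappa\lambda)^q\rceil$. Then $\lambda\le\lambda_m$, and \eqref{phi} gives \eqref{dbl} with $A=2(40\kappa)^q$.
\end{proof}

\section{Lattices and $L_p$ spaces}

This section gives sets which satisfy the second alternative of Corollary \ref{dich}. They are unit balls, but they can be realized with empty interior. Indeed, every separable reflexive infinite dimensional space $E$ admits a compact injective operator $T:E\to\ell_2$ with dense range. The set $C=T(B_E)$ is compact and convex, $0\in C_N$, and the generating spaces of $C$ are isometric to those of $B_E$.

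\begin{lemma}\label{theta}
Let $E=[E_0,H]_\theta$ be a complex interpolation space, where $H$ is a Hilbert space and $0<\theta<1$. Then the norm of $E$ is $(2/\theta)$-doubling.
\end{lemma}

\begin{proof}
Given $\lambda\ge1$, choose $a\ge0$ with $\cosh(a\theta)=\lambda$. Let $b$ be $\{0,1\}$-valued with mean $\cosh^{-2}a$. For $0\le{\rm Re}\,\zeta\le1$, consider the operator
\[
T_\zeta:\ x+\eps h\longmapsto x+\cosh(a\zeta)\,b\eps h
\]
between vector valued $L_2$ spaces. It is given by a scalar matrix with bounded analytic entries. If ${\rm Re}\,\zeta=0$, then $\cosh(a\zeta)\in[-1,1]$, so $T_\zeta$ is a contraction for $E_0$ by convexity. If ${\rm Re}\,\zeta=1$, then $|\cosh(a\zeta)|\le\cosh a$, so it is a contraction for $H$ by orthogonality. By Stein's interpolation theorem, $T_\theta$ is a contraction for $E$. For $\varphi=\|\cdot\|^2$, this says that $\Delta_\varphi(x;\lambda h)\le\cosh^2a\cdot\Delta_\varphi(x;h)$. Finally, $\cosh^2a\le e^{2a}\le(2\lambda)^{2/\theta}$.
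\end{proof}

For $2<q<\infty$ we have $L_q=[L_\infty,L_2]_{2/q}$, and so $\kappa_q(B_{L_q})<\infty$. Since $L_q$ has no cotype $r<q$, Theorem \ref{main} fails for $r<q$.

\begin{theorem}\label{latt}
A separable Banach lattice $E$ is isomorphic to a generating space of a set $C$ with $\kappa_q(C)<\infty$ for some $q<\infty$ if and only if $E$ is superreflexive.
\end{theorem}

\begin{proof}
Necessity follows from Theorem \ref{main}. Conversely, by Pisier's theorem \cite{P79}, the complexification of a separable superreflexive lattice is isomorphic to $[E_0,H]_\theta$ for some Banach space $E_0$, Hilbert space $H$ and $0<\theta<1$. Condition \eqref{dbl} passes to real subspaces. So Lemmas \ref{theta} and \ref{suff} apply.
\end{proof}

We end with the answer to part II of Problem \ref{prob}.

\begin{theorem}\label{Lp}
Let $1\le p<\infty$. There is a closed convex set, containing no line and having more than one point, whose nonzero generating spaces are uniformly isomorphic to $L_p=L_p[0,1]$ if and only if $p>1$. For $p>1$, it can be chosen to be a compact subset of $\ell_2$ with nonsupport points.
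\end{theorem}

\begin{proof}
Necessity. Since $L_1$ has cotype 2, such a set for $p=1$ would have $\kappa_2(C)<\infty$. By Theorem \ref{main}, $L_1$ would be superreflexive, which is false.

Sufficiency. Let $p>1$. It is enough to treat $C=B_{L_p}$. All constants below depend only on $p$. If $\|u\|=1$, then $X_u=\{0\}$, and $X_0=L_p$. So let $0<\|u\|<1$, and apply Lemma \ref{sec} with $\varphi=\|\cdot\|^p$, $z=u$ and $\tau=1-\|u\|^p$. We have
\[
\Delta_\varphi(u;h)=\int_{\{u\ne0\}}\Psi(h/u)\,|u|^p+\int_{\{u=0\}}|h|^p,\qquad\Psi(t)=\frac{|1+t|^p+|1-t|^p}2-1.
\]
Hence $(L_p,s)$ is uniformly isomorphic to $L_\Psi(0,a)\oplus L_p(\{u=0\})$, where $a=\|u\|^p/\tau$ and $L_\Psi$ is the Orlicz space.

The function $\Psi(t)$ is comparable to $t^2$ for $|t|\le1$ and to $|t|^p$ for $|t|\ge1$. So $L_\Psi(0,\infty)$ is $(L_p+L_2)(0,\infty)$ if $p\le2$, and $(L_p\cap L_2)(0,\infty)$ if $p\ge2$. Johnson, Maurey, Schechtman and Tzafriri proved that these spaces are isomorphic to $L_p[0,1]$ (\cite{JMST}; see also \cite[Section 2.f]{LT}). Thus $(L_p,s)$ embeds in $L_p$ as a complemented subspace, with uniform constants. It also contains a complemented copy of $L_\Psi(0,\min\{a,1\})$, whose norm is uniformly equivalent to the $L_p$ norm. Since $L_p\cong\ell_p(L_p)$, Pe\l czy\'nski's decomposition method shows that $(L_p,s)$ is uniformly isomorphic to $L_p$.

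Finally, $\ker\ell$ is a closed hyperplane in both $X_u$ and $(L_p,s)$, and on it the two norms are 2-equivalent by \eqref{eqsec}. Each of the two spaces is isomorphic, with an absolute constant, to the sum of this hyperplane and $\R$. Hence $X_u$ is uniformly isomorphic to $L_p$.
\end{proof}

\begin{remark}
The proof of necessity excludes every non-superreflexive space of finite cotype, for example $\ell_1$ and the trace class. By Lemma \ref{red} i), it still works if $C_N\ne\emptyset$ and only nonsupport points are tested.

In our example the word ``nonzero'' is needed even at nonsupport points. Let $C=T(B_{L_p})$ as above, and let $x$ be a unit vector whose norming functional lies outside the range of $T^*$. Then $Tx\in C_N$ and $X_{Tx}=\{0\}$. So the density of $X_u$ at every nonsupport point, asserted in \cite[Section 3]{CM}, does not hold in general. We have not used it.
\end{remark}

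\end{document}
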